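# Sensitivity Analysis in Discounted Markov Decision Problems at Nearly Linear Cost per Pivot

Claude

*Autonomous unpublished manuscript*

**Summary.** We consider a Markov decision model with $N$ states and $A$ state-action pairs. The parametric simplex method of Hordijk, Dekker and Kallenberg finds optimal policies for all discount factors and spends $O(AN^3)$ arithmetic operations on a pivot. We give an exact deterministic version which, after one initialization, spends $O(AN)$ operations on a pivot and the search for the next breakpoint. This bound omits powers of $\log N$ and of $\log\log(1/\delta)$, where $\delta$ is the separation of the zeroes involved, and operations have unit cost. The transition probabilities are arbitrary. For almost all rewards there is one pivot per breakpoint, while ties may require more. Pivots in the computation of a Blackwell optimal policy are accelerated in the same way.

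## 1. Introduction

A controlled system moves on the states $E=\{1,\dots,N\}$. In state $i$ an action $a$ is selected from a finite nonempty set $A(i)$. It yields the reward $r_{ia}$ and leads to state $j$ with probability $p_{iaj}$. We write $p_{ia}$ for the column vector $(p_{iaj})_j$ and put $A=\sum_i\#A(i)$, so that $A\ge N$.

Deterministic stationary policies suffice for discounted optimality [4], and we call them simply *policies*. A policy $f$ has a transition matrix $P(f)$ and a reward vector $r(f)$. At the discount factor $\alpha\in[0,1)$ it earns

$$v^\alpha(f)=(I-\alpha P(f))^{-1}r(f).$$

The *value vector* $v^\alpha$ is the componentwise maximum of these vectors, and $f$ is *$\alpha$-optimal* if $v^\alpha(f)=v^\alpha$. It is *Blackwell optimal* if this holds for all $\alpha$ close to 1.

The value vector is piecewise rational in $\alpha$ [1, 18]. Let

$$0=\alpha_0<\alpha_1<\dots<\alpha_M=1$$

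be the coarsest partition such that $v^\alpha$ is a single vector of rational functions on each interval. We call $\alpha_1,\dots,\alpha_{M-1}$ the *breakpoints*. The number of $\alpha_m$-optimal policies is denoted by $\pi_m$.

Hordijk, Dekker and Kallenberg [8] trace these intervals by a simplex method over the rational functions. With one pivot and $b$ bisection steps per interval, their operation count is

$$O\big(AN^4+M\,AN^2(N+b)\big).\tag{1.1}$$

Their tableau has of the order of $AN^2$ coefficients, so no method that writes it out can use fewer operations per pivot. We shall replace it by an equivalent array of $O(AN)$ numbers.

As in [8], arithmetic operations and comparisons have unit cost. Let $\omega$ be such that $N\times N$ matrices can be multiplied in $O(N^\omega)$ operations. Let $\delta$ be the separation of the zeroes of the reduced costs, defined in Sect. 3.3, and put $\ell=2+\lceil\log_2(1/\delta)\rceil$. The symbol $\tilde O$ suppresses a fixed power of $\log N$, and $O^*$ also suppresses a fixed power of $\log\ell$. The data are said to have *$L$ bits* if, for some positive integer $\Delta\le2^L$, all $\Delta p_{iaj}$ and $\Delta r_{ia}$ are integers of absolute value at most $2^L$.

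**Theorem 1.1.** *For arbitrary real data, the deterministic algorithm of Sect. 3.4 finds all breakpoints exactly, as specified zeroes of polynomials. For each interval it also finds an optimal policy and the rational functions $v_i^\alpha$. It does not need to know $\delta$. If it makes $K$ pivots, it uses*

$$O^*\big(AN^{\omega-1}+K\,AN\big)\tag{1.2}$$

*operations. Moreover:*

*(i) $K\le\sum_{m=0}^{M-1}(\pi_m-1)$. For any transition probabilities and Lebesgue-almost all rewards, $K=M-1$.*

*(ii) If the data have $L$ bits, then $\ell=O(N^2L)$.*

*(iii) For data with $L$ bits, a variant uses $O^*(AN^{\omega-1}+MAN)$ operations, plus at most one extra computation for each $m$ with $\pi_m\ge3$. That computation solves the model at one fixed discount factor and takes a number of operations polynomial in $A$ and $L$.*

The cost per interval in (1.1) thus drops by a factor $N^2$, up to logarithms, and the dependence on the number of digits becomes polylogarithmic. What remains is the order of the size of the model, and also of the number of coefficients in the objective row of the tableau.

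Section 2 develops the algebra needed for a pivot. Section 3 gives the algorithm, proves Theorem 1.1 and compares it with earlier methods. Blackwell optimality is treated in Sect. 4.

## 2. The Frobenius Form Under a Change of Rank One

In this section $\mathbb K$ is any field, and all vectors and matrices have dimensions $O(N)$.

For polynomials of degree at most $n$, the following take $\tilde O(n)$ operations [7, Chaps. 8–11]: multiplication, division with remainder, greatest common divisors with Bézout coefficients, the list of quotients in Euclid's algorithm, evaluation at $n$ points, and the substitution $x\mapsto x+1$.

A *linear circuit* is a straight-line program in which each instruction forms a linear combination, with constant coefficients, of two inputs or earlier results. Multiplication by a fixed polynomial, and the quotient and remainder on division by a fixed polynomial, have linear circuits of size $\tilde O(n)$.

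We call a matrix *fast* if a linear circuit of size $\tilde O(N)$ for it can be constructed in $\tilde O(N)$ operations. The product of two fast matrices is fast. So is the transpose of a fast matrix: by the transposition principle, reversing a circuit of size $s$ gives a circuit of size $O(s+N)$ for the transpose [3, Chap. 13].

A *chain* is a sequence $\varphi_1\mid\varphi_2\mid\dots\mid\varphi_k$ of monic polynomials, from which members equal to 1 are deleted. Put $n_j=\deg\varphi_j$ and

$$V=\bigoplus_{j=1}^k\mathbb K[x]/(\varphi_j).$$

Elements $y=(y_1,\dots,y_k)$, with $\deg y_j<n_j$, are identified with their coefficient vectors. The matrix $F$ of multiplication by $x$ on $V$ is called a *Frobenius matrix* and is stored as its chain. Its minimal polynomial is $\mu=\varphi_k$, and we put $d=\deg\mu$.

Every square matrix $X$ is similar to exactly one Frobenius matrix $F'$, whose chain consists of the *invariant factors* of $X$. We say that $X$ has a *fast reduction* if this chain can be computed in $\tilde O(N)$ operations and $XS=SF'$ for a fast matrix $S$ with a fast inverse.

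**Lemma 2.1.** *Let $F$ be a Frobenius matrix and $u\in V$.*

*(i) The map $q\mapsto q(F)u$, on polynomials of degree $O(N)$, is fast.*

*(ii) The expression $\mu(x)\,w^T(xI-F)^{-1}u$ is a polynomial of degree less than $d$, and the map from $w$ to this polynomial is fast.*

*(iii) There is a symmetric fast matrix $G_F$, with a fast inverse, such that $G_FF=F^TG_F$. If $k=1$, the first entry of $G_Fh$ is the coefficient of $x^{d-1}$ in $h$.*

*Proof.* (i) Reduce $q$ modulo $\varphi_k$, reduce the result modulo $\varphi_{k-1}$, and so on. Multiply the $j$-th residue by $u_j$ modulo $\varphi_j$. After the first reduction the total cost is $\tilde O(\sum n_j)$.

(ii) Since $\mu(F)=0$, the matrix $\mu(x)(xI-F)^{-1}$ is polynomial. It equals the polynomial part of $\mu(x)\sum_{i<d}F^ix^{-i-1}$. The numbers $w^TF^iu$, $i<d$, are produced by the transpose of the map in (i).

(iii) It suffices to treat one block $\varphi$ of degree $n$. Let $\langle y,z\rangle$ be the coefficient of $x^{n-1}$ in $yz\bmod\varphi$, and let $G_F$ be its Gram matrix. The identity $\langle xy,z\rangle=\langle y,xz\rangle$ gives $F^TG_F=G_FF$.

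Write $1/\varphi=\sum_ts_tx^{-t-1}$. Then $G_F=(s_{i+j})_{0\le i,j<n}$, where $s_t=0$ for $t<n-1$ and $s_{n-1}=1$. With its columns reversed, $G_F$ is a triangular Toeplitz matrix with unit diagonal. This matrix and its inverse are truncated polynomial multiplications. □

The next lemma is a familiar device in the computation of Smith forms (cf. Storjohann [19]).

**Lemma 2.2.** *Let $a,b,\varphi$ have degree at most $n$, with $\varphi$ monic, and let $\gamma=\gcd(a,b,\varphi)$. In $\tilde O(n)$ operations one can find $e,e'$ such that $e$ is coprime to $\varphi$ and $ea+e'b\equiv\gamma\pmod\varphi$.*

*Proof.* Put $c=\gcd(b,\varphi)$ and $q=c/\gamma$. Since $a/\gamma$ is coprime to $q$, there is an $s$ with $sa/\gamma\equiv1\pmod q$; take $s=1$ if $q=1$. Let

$$p=\varphi/\gcd(\varphi,s^{\deg\varphi}),\qquad e=s+pq,$$

where the power is computed modulo $\varphi$ by repeated squaring.

An irreducible factor of $\varphi$ which divides $s$ divides neither $p$ nor $q$. One which does not divide $s$ divides $p$. Hence $e$ is coprime to $\varphi$. Also $ea\equiv sa\equiv\gamma\pmod c$. Writing $c$ as a combination of $b$ and $\varphi$ gives $e'$. □

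**Lemma 2.3.** *Let $F$ be a Frobenius matrix, $u\in V$, and $X$ a square matrix. Suppose that $\Pi$ and $\Sigma$ are fast matrices with*

$$\Pi F=X\Pi,\qquad\Pi\Sigma=I,\qquad\ker\Pi=\mathbb K[x]u.$$

*Then $X$ has a fast reduction.*

*Proof.* We shall construct a Frobenius matrix $F'$ and fast matrices $\sigma,\tau$ with

$$\sigma F=F'\sigma,\qquad\sigma\tau=I,\qquad\ker\sigma=\mathbb K[x]u.\tag{2.1}$$

This suffices. The surjections $\Pi$ and $\sigma$ then have the same kernel, so $\Pi=S\sigma$ for a nonsingular $S$. It follows that $S=\Pi\tau$, $S^{-1}=\sigma\Sigma$ and $XS=SF'$.

*a) Normalization of $u$.* Put $\gamma_{k+1}=0$. For $j=k,\dots,1$, let $\gamma_j=\gcd(u_j,\gamma_{j+1},\varphi_j)$. By Lemma 2.2 choose $e_j$ coprime to $\varphi_j$, and $e_j'$, with

$$e_ju_j+e'_j\gamma_{j+1}\equiv\gamma_j\pmod{\varphi_j}.$$

Define $y\mapsto y'$ on $V$ by $y'_{k+1}=0$ and

$$y'_j=(e_jy_j+e'_jy'_{j+1})\bmod\varphi_j .$$

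This map is $\mathbb K[x]$-linear because $\varphi_j\mid\varphi_{j+1}$. It is inverted by $y_j=e_j^{-1}(y'_j-e'_jy'_{j+1})\bmod\varphi_j$. Both directions are fast, since step $j$ involves degrees $O(n_j+n_{j+1})$, with $n_{k+1}=0$. The image of $u$ is $(\gamma_j\bmod\varphi_j)_j$.

We may therefore assume that $u$ is represented by $(\gamma_1,\dots,\gamma_k)$, where $\gamma_j\mid\varphi_j$ and $\gamma_j\mid\gamma_{j+1}$.

*b) The invariant factors of the quotient.* Let $g_1,\dots,g_k$ be the standard basis of $\mathbb K[x]^k$. Then $V/\mathbb K[x]u=\mathbb K[x]^k/\Lambda$, where $\Lambda$ is generated by $\sum\gamma_jg_j$ and the $\varphi_jg_j$. Put

$$\beta_j=\gamma_{j+1}/\gamma_j,\qquad z_{k+1}=0,\qquad z_j=g_j+\beta_jz_{j+1}.$$

The $z_j$, $j\le k$, form a basis, and $\sum\gamma_jg_j=\gamma_1z_1$. Starting from $m_1=\gamma_1$, define for $j=1,\dots,k$

$$\psi_j=\gcd(m_j,\varphi_j)=s_jm_j+t_j\varphi_j,\qquad m_{j+1}=\beta_jm_j\varphi_j/\psi_j,$$

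$$\theta_j=t_j\beta_j\varphi_j/\psi_j,\qquad g'_j=z_j-\theta_jz_{j+1}.$$

The $g'_j$ also form a basis. Since $g_j=z_j-\beta_jz_{j+1}$, we have

$$\begin{pmatrix}s_j&t_j\\ \varphi_j/\psi_j&-m_j/\psi_j\end{pmatrix}\begin{pmatrix}m_jz_j\\ \varphi_jg_j\end{pmatrix}=\begin{pmatrix}\psi_jg'_j\\ m_{j+1}z_{j+1}\end{pmatrix},$$

and the matrix on the left has determinant $-1$. By induction on $j$, the module $\Lambda$ is generated by the $\psi_ig'_i$ with $i<j$, by $m_jz_j$, and by the $\varphi_ig_i$ with $i\ge j$. Consequently $m_jz_j\in\Lambda$ for every $j$, and

$$V/\mathbb K[x]u\cong\bigoplus_j\mathbb K[x]/(\psi_j),$$

with generators $g'_j$. As $\varphi_j$ divides both $m_{j+1}$ and $\varphi_{j+1}$, we get $\psi_j\mid\varphi_j\mid\psi_{j+1}$ for $j<k$. So the $\psi_j$ form a chain. Let $F'$ be its matrix.

We claim that $m_j\mid\gamma_j\varphi_j$ for $j\le k$. This holds for $j=1$. If it holds for $j<k$, then $\operatorname{lcm}(m_j,\varphi_j)\mid\gamma_j\varphi_j$, and hence $m_{j+1}\mid\gamma_{j+1}\varphi_j\mid\gamma_{j+1}\varphi_{j+1}$. Thus $\deg m_j\le2n_j$, and $\beta_j,\theta_j$ have degree $O(n_{j+1})$. All these polynomials are found in $\tilde O(N)$ operations.

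*c) The two circuits.* Terms with index 0 are taken to be zero. For $a\in V$ put

$$c_j=(a_j-\beta_{j-1}a_{j-1}+\theta_{j-1}c_{j-1})\bmod m_j,\qquad\sigma a=(c_j\bmod\psi_j)_j.$$

We have $\sum a_jg_j=\sum(a_j-\beta_{j-1}a_{j-1})z_j$. Reduce the coefficient of $z_j$ modulo $m_j$ and substitute $z_j=g'_j+\theta_jz_{j+1}$, successively for $j=1,\dots,k$. This shows that $\sum a_jg_j\equiv\sum c_jg'_j\pmod\Lambda$. Hence $\sigma$ is the quotient map.

Conversely, for $c\in\bigoplus\mathbb K[x]/(\psi_j)$ put

$$b_j=(c_j-\theta_{j-1}c_{j-1}+\beta_{j-1}b_{j-1})\bmod m_j,\qquad\tau c=(b_j\bmod\varphi_j)_j.$$

The same argument, now with $z_j=g_j+\beta_jz_{j+1}$, gives $\sum c_jg'_j\equiv\sum b_jg_j\pmod\Lambda$. Hence $\sigma\tau=I$.

In both recursions step $j$ involves degrees $O(n_j)$. So $\sigma$ and $\tau$ are fast, and (2.1) is proved. □

**Theorem 2.4.** *For every Frobenius matrix $F$ of order $N$ and all vectors $u,w$, the matrix $B=F+uw^T$ has a fast reduction.*

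*Proof.* By Lemma 2.1(ii),

$$\nu(x)=\mu(x)\big(1-w^T(xI-F)^{-1}u\big)$$

is a monic polynomial of degree $d$, computable in $\tilde O(N)$ operations. Let $C$ be its Frobenius matrix, and let $e$ be the coefficient vector of the polynomial 1. On $V\oplus\mathbb K[x]/(\nu)$ consider

$$H=\begin{pmatrix}F&0\\ ew^T&C\end{pmatrix}.$$

We apply Lemma 2.3 twice: first to a matrix similar to $H^T$, and then to $B$.

*a) $H$ has a fast reduction.* Put $G=\operatorname{diag}(G_F,G_C)$, $X=G^{-1}H^TG$ and $\bar w=G_F^{-1}w$. Let $\lambda(h)$ be the coefficient of $x^{d-1}$ in $h$. Lemma 2.1(iii) gives

$$X(y,h)=\big(Fy+\lambda(h)\bar w,\ xh\bmod\nu\big).$$

The space $V\oplus\mathbb K[x]/(\nu\mu)$ belongs to the chain $\varphi_1\mid\dots\mid\varphi_k\mid\nu\mu$. On it define

$$\Pi_1(y,z)=(y+q(F)\bar w,\ h),\qquad\text{where } z=q\nu+h,\ \deg h<d.$$

This is well defined because $\mu(F)=0$, and it is fast by Lemma 2.1(i). From

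$$xz=(xq+\lambda(h))\nu+(xh\bmod\nu)$$

we obtain $\Pi_1(Fy,xz)=X\Pi_1(y,z)$. The kernel of $\Pi_1$ consists of the polynomial multiples of $(-\bar w,\nu)$, and $(y,h)\mapsto(y,h)$ is a fast right inverse.

Lemma 2.3 therefore gives a fast reduction $XS_1=S_1F_1$. On transposing we find

$$HS_2=S_2F_1,\qquad S_2=G^{-1}(S_1^{-1})^TG_{F_1}.$$

Both $S_2$ and its inverse are fast.

*b) $B$ is a quotient of $H$.* The identity $(xI-B)(xI-F)^{-1}u=(\nu/\mu)u$ gives

$$(xI-B)^{-1}u=\frac{\mu}{\nu}\,(xI-F)^{-1}u.$$

Multiply by a polynomial $h$, expand at infinity and compare the coefficients of $x^{-1}$. The result is

$$h(B)u=q_h(F)u,\qquad q_h=\text{the quotient of }h\mu\text{ by }\nu.\tag{2.2}$$

In particular $\nu(B)u=0$. Hence

$$\Pi_2(y,h)=y+h(B)u$$

is well defined on $V\oplus\mathbb K[x]/(\nu)$. It is fast by (2.2), and $y\mapsto(y,0)$ is a right inverse. Furthermore,

$$\Pi_2H(y,h)=Fy+Bh(B)u+(w^Ty)u=B\,\Pi_2(y,h).$$

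The kernel of $\Pi_2$ is thus $H$-invariant. It has dimension $d$ and contains $(-u,1)$. For $0\le i<d$, the second component of $H^i(-u,1)$ is monic of degree $i$, so these $d$ vectors span the kernel.

Lemma 2.3 now applies to $F_1$ and $B$, with the map $\Pi_2S_2$, the right inverse $y\mapsto S_2^{-1}(y,0)$, and the vector $S_2^{-1}(-u,1)$. □

## 3. Optimal Policies for All Discount Factors

We recall the optimality test in Sect. 3.1 and introduce the new tableau in Sect. 3.2. The end points of the intervals are located in Sect. 3.3. Section 3.4 contains the algorithm and the proof of Theorem 1.1. An example and a comparison with other methods follow in Sects. 3.5 and 3.6.

### 3.1. Review of the Reduced Costs

For a policy $f$ define

$$q_{ia}(\alpha)=r_{ia}+\alpha\,p_{ia}^Tv^\alpha(f),\qquad c_{ia}(\alpha)=q_{if(i)}(\alpha)-q_{ia}(\alpha).$$

Then $q_{if(i)}(\alpha)=v_i^\alpha(f)$. Up to a positive factor, the $c_{ia}$ are the reduced costs of [8]. A *pivot on $(i,a)$* replaces $f(i)$ by $a$. The following facts are standard (e.g. Derman [4]).

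**Lemma 3.1.1.** *(i) The policy $f$ is $\alpha$-optimal if and only if all $c_{ia}(\alpha)\ge0$. In that case a policy $g$ is $\alpha$-optimal if and only if $c_{ig(i)}(\alpha)=0$ for all $i$.*

*(ii) A pivot on $(i,a)$ leaves $v^\alpha(f)$ unchanged if $c_{ia}(\alpha)=0$. If $c_{ia}(\alpha)<0$, it decreases no component and increases the $i$-th.*

*Proof.* Use the identity $v^\alpha(f)-v^\alpha(g)=(I-\alpha P(g))^{-1}\big(c_{ig(i)}(\alpha)\big)_i$, in which the inverse matrix is entrywise at least $I$. □

The polynomial $D(\alpha)=\det(I-\alpha P(f))$ is positive on $[0,1)$. The *numerators* $n_{ia}=Dc_{ia}$ therefore have the signs of the reduced costs. They are polynomials of degree at most $N$, because

$$n_{ia}(\alpha)=-\det\begin{pmatrix}I-\alpha P(f)&r(f)\\ (e_i-\alpha p_{ia})^T&r_{ia}\end{pmatrix},\tag{3.1.1}$$

where $e_i$ is the $i$-th unit vector.

### 3.2. The Compact Simplex Format

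Let $F$ be the Frobenius form of $P(f)$, with $P(f)T=TF$. A *compact tableau* for $f$ consists of the chain of $F$, the matrix $T^{-1}$, and the $A$ rows $\hat p_{ia}=p_{ia}^TT$. It has $O(AN)$ entries.

**Lemma 3.2.1.** *(i) A compact tableau for any policy can be set up in $\tilde O(AN^{\omega-1})$ operations.*

*(ii) From it, $D$ and all polynomials $Dq_{ia}$ and $n_{ia}$ are obtained in $\tilde O(AN)$ operations.*

*(iii) After a pivot, a compact tableau for the new policy is obtained in $\tilde O(AN)$ operations.*

*Proof.* (i) Over any field, the Frobenius form and a transformation matrix can be computed deterministically in $\tilde O(N^\omega)$ operations (Storjohann [20]). One inversion and $\lceil A/N\rceil$ matrix products complete the tableau.

(ii) Compute $\hat r=T^{-1}r(f)$ and $\chi=\prod_j\varphi_j=\det(xI-P(f))$. With $x=1/\alpha$ we have $\alpha v^\alpha(f)=(xI-P(f))^{-1}r(f)$, so

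$$q_{ia}=r_{ia}+\hat p_{ia}(xI-F)^{-1}\hat r.$$

Lemma 2.1(ii), followed by multiplication by $\chi/\mu$, gives the polynomial $\chi(x)q_{ia}$ in $\tilde O(N)$ operations for each pair $(i,a)$. Since $D(\alpha)=\alpha^N\chi(1/\alpha)$, reversing its $N+1$ coefficients gives $Dq_{ia}$. The $n_{ia}$ are differences of these polynomials.

(iii) Let $f'$ result from a pivot on $(i,a)$. Then $P(f')=P(f)+e_i(p_{ia}-p_{if(i)})^T$, and hence

$$T^{-1}P(f')T=F+uw^T,\qquad u=T^{-1}e_i,\qquad w^T=\hat p_{ia}-\hat p_{if(i)}.$$

Both vectors are read from the tableau. Theorem 2.4 gives $F'$ and $S$ with $P(f')(TS)=(TS)F'$. Apply the circuit for $S^{-1}$ to the $N$ columns of $T^{-1}$, and the circuit for $S^T$ to the $A$ stored rows. □

*Remark.* For data with $L$ bits, the numerators can be computed without uncontrolled growth of the numbers. By (3.1.1), $\Delta^{N+1}n_{ia}$ has integer coefficients. Bounding the determinant by the product of its row sums shows that the sum of their absolute values satisfies

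$$\|\Delta^{N+1}n_{ia}\|_1\le(3\cdot2^L)^{N+1}\le2^{(N+1)(L+2)}.\tag{3.2.1}$$

The proof of Lemma 3.2.1 is valid over every field. One may therefore keep a compact tableau modulo each of $O(NL)$ primes which have $O(\log NL)$ bits and do not divide $\Delta$. Chinese remaindering then gives all numerators in $AN^2L(\log NL)^{O(1)}$ bit operations per pivot.

### 3.3. The End Points of the Intervals

Consider all nonzero numerators of all policies that are optimal for at least one discount factor. Let $Z$ consist of their zeroes in $(0,1)$, together with 0 and 1. We define $\delta$ as the least distance between two distinct points of the finite set $Z$. A point of $Z\cap(0,1)$ is represented by such a numerator $h$ and its rank among the distinct zeroes of $h$ in $(0,1)$.

We need the following result of Pan [16, 17].

**Pan's Theorem.** *Let a polynomial of degree $n$ have all its zeroes in the unit disc, and let $b\ge2$. Then all its zeroes can be approximated within $2^{-b}$ in $n(\log nb)^{O(1)}$ operations.*

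**Lemma 3.3.1.** *Let $g,h$ be nonzero real polynomials of degree at most $N$. Suppose that the distinct zeroes $z_1<\dots<z_s$ of $gh$ in $(0,1)$ belong to $Z$. Without knowledge of $\delta$, one can find in $O^*(N)$ operations numbers $t_0,\dots,t_s$ with*

$$0<t_0<z_1<t_1<\dots<z_s<t_s<1.$$

*Proof.* Let $q$ be the squarefree part of $gh$, with any factors $\alpha$ and $1-\alpha$ removed. Scale it so that its largest coefficient has modulus 1, and let $n\le2N$ be its degree.

The members of the Sturm sequence of $q$ satisfy $q_{j+1}=h_jq_j-q_{j-1}$, where the $h_j$ are the Euclidean quotients up to sign and $\sum\deg h_j\le n$. Their values at 0 and 1, and hence $s$, are found in $\tilde O(N)$ operations. If $s=0$, take $t_0=1/2$.

Otherwise try $\varepsilon=2^{-k}$ for $k=1,2,4,8,\dots$. Put

$$\eta=(\varepsilon/16)^{n+1},\qquad Q(\alpha)=q(\alpha)+\eta\alpha^{n+1}.$$

Each $z_j$ lies within $\varepsilon/4$ of a zero of $Q$. For if not, then for every zero $y$ of $Q$ and every $z$ with $|z|=1$,

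$$|z-y|\le|z_j-y|+2\le(9/\varepsilon)|z_j-y|.$$

This gives $|Q(z)|\le(9/\varepsilon)^{n+1}|Q(z_j)|\le(9/16)^{n+1}<1$ on the unit circle. That is impossible, since $Q$ has a coefficient of modulus 1.

The zeroes of $Q$ have modulus at most $1+1/\eta$. After scaling, Pan's Theorem with $b=O(Nk)$ approximates them within $\varepsilon/4$. For each approximation $y$, form the points $\operatorname{Re}y\pm\varepsilon$. Sort those that lie in $(0,1)$, evaluate $q$ at them, and discard any at which $q$ vanishes.

If the remaining values show $s$ changes of sign, then each change encloses exactly one $z_j$. One point from each run of constant sign then gives $t_0,\dots,t_s$, and we stop.

For each $z_j$, the list contains a point on either side of $z_j$ at a distance between $\varepsilon/2$ and $3\varepsilon/2$, provided that $\varepsilon\le\delta/2$. The test then succeeds, because $q$ changes sign at each $z_j$. So there are $O(\log\ell)$ rounds, each with $k\le2\ell$. □

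Evaluate the squarefree parts of $g$ and $h$ at the $t_j$. Their sign changes show which $z_j$ are zeroes of $g$ and which are zeroes of $h$. Thus two represented points can be compared, and tested for equality, in $O^*(N)$ operations.

At the same cost we can compute, for a represented point $\xi$ and a numerator $g$,

$$\zeta(g,\xi)=\inf\{\alpha\in(\xi,1):g(\alpha)<0\},\qquad\inf\emptyset=1.$$

If $g=0$, the answer is 1. Otherwise apply the lemma to $g$ and the polynomial $h$ representing $\xi$, taking $h=1$ if $\xi=0$. Put $z_0=0$ and let $\xi=z_j$. Find the least $j'\ge j$ with $g(t_{j'})<0$. Then $\zeta(g,\xi)=z_{j'}$, which is either $\xi$ or a zero of $g$. If there is no such $j'$, the answer is 1.

**Lemma 3.3.2.** *For data with $L$ bits, $\delta\ge\delta_0:=2^{-4(N+1)^2(L+3)}$.*

*Proof.* By (3.2.1), any two points of $Z$ are zeroes of one nonzero integer polynomial $\alpha(1-\alpha)gh$. Its degree is at most $n=2N+2$, and its 1-norm is at most $W=2^{2(N+1)(L+2)+1}$. Its squarefree part has Mahler measure at most $W$. By Mahler's separation bound [13], distinct zeroes of that part are at least $n^{-(n+2)/2}W^{1-n}$ apart, and this number is at least $\delta_0$. □

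### 3.4. The Algorithm

The order of the steps is that of [8]. The tableau and the treatment of zeroes are those of Sects. 3.2 and 3.3.

*Step 0:* Choose $f$ with $r_{if(i)}=\max_ar_{ia}$ for all $i$. Set up its compact tableau and put $\xi:=0$.

*Step 1:* Compute the numerators and $\zeta:=\min_{i,a}\zeta(n_{ia},\xi)$. Let $(i,a)$ attain the minimum.

*Step 2:* If $\zeta>\xi$, report $f$, the end points $\xi,\zeta$, and the rational functions $v_j^\alpha(f)=Dq_{jf(j)}/D$, $j\in E$. If $\zeta=1$, stop.

*Step 3:* Pivot on $(i,a)$, put $\xi:=\zeta$ and return to Step 1.

*Proof of Theorem 1.1.* We show first that $f$ is $\xi$-optimal whenever Step 1 begins. This is true after Step 0. If it is true on some pass, then all numerators are nonnegative on $[\xi,\zeta]$. So $f$ is optimal on $[\xi,\zeta]\cap[0,1)$. If $\zeta<1$, the selected numerator vanishes at $\zeta$ and is negative immediately to the right of $\zeta$. By Lemma 3.1.1, the new policy is $\zeta$-optimal and is strictly better than $f$ immediately to the right of $\zeta$. This proves the assertion. In particular, all points that the algorithm compares belong to $Z$.

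On a reported interval we have $v^\alpha=v^\alpha(f)$, so there is no breakpoint in its interior. If its right end point is less than 1, it is a breakpoint, because $f$ ceases to be optimal there.

All pivots therefore take place at $\alpha_0,\dots,\alpha_{M-1}$. The policies met at $\alpha_m$ are $\alpha_m$-optimal. They are distinct, since each improves on its predecessor immediately to the right of $\alpha_m$. Hence there are at most $\pi_m-1$ pivots at $\alpha_m$. The algorithm terminates and reports precisely the $M$ intervals.

Step 0 costs $\tilde O(AN^{\omega-1})$. Each of the $K+1$ passes needs Lemma 3.2.1(ii) and (iii), $A$ evaluations of $\zeta(\cdot,\xi)$, and $A-1$ comparisons. This amounts to $O^*(AN)$ operations per pass, and (1.2) follows.

(i) The inequality has just been proved. Now fix the transition probabilities. Suppose that three policies are optimal at some $\alpha$, and let $f$ be one of them. By Lemma 3.1.1(i), there are two distinct pairs $(i,a)$ with $a\ne f(i)$ and $c_{ia}(\alpha)=0$. These equations express the two rewards $r_{ia}$ as smooth functions of $\alpha$ and $r(f)$. The reward vector thus lies in the image of a smooth map of $A-1$ variables, which is a null set in $\mathbb R^A$. There are finitely many choices of $f$ and of the two pairs.

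Equalities between two rewards of one state also define a null set. Hence, for almost all rewards, $\pi_0=1$ and all $\pi_m\le2$, which gives $K\le M-1$. Every breakpoint needs a pivot, so $K=M-1$.

(ii) This is Lemma 3.3.2.

(iii) Modify the algorithm when it is about to make a second pivot at the same point $\xi=\alpha_m$. This can only happen if $\pi_m\ge3$. By bisection find a dyadic number $\beta\in(\alpha_m,\alpha_m+\delta_0)$ with $O(N^2L)$ binary digits. Compute a $\beta$-optimal policy by linear programming, and set up its compact tableau. This takes a number of operations polynomial in $A$ and $L$.

The nonzero numerators of the new policy are nonnegative at $\beta$. They have no zero in $(\alpha_m,\beta]$, by the definition of $\delta$. So the policy is optimal on $[\alpha_m,\beta]$, and the next pass reports an interval. There are now $O(M)$ passes in all. □

### 3.5. An Example

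Take three states. State 3 is absorbing, with reward 0. State 2 pays 2 and leads to state 3. In state 1, action 1 pays 1 and leads to state 3, while action 2 pays 0 and leads to state 2.

Step 0 selects $f(1)=1$. All rows of $P(f)$ are equal, and its invariant factors are $x$ and $x(x-1)$. For $T$ we take the columns $e_1$, $e_3$ and $(1,1,1)^T$. Then

$$\hat p_{11}=(0,1,1),\qquad\hat p_{12}=(0,0,1),\qquad\hat r=(-1,-2,2)^T.$$

Lemma 3.2.1 gives $q_{11}=1$, $q_{12}=2\alpha$ and $n_{12}=(1-\alpha)(1-2\alpha)$. So $f$ is optimal on $[0,1/2]$.

For the pivot on $(1,2)$ we have $u=(1,0,0)^T$, $w=(0,-1,0)^T$ and $\nu=\mu=x(x-1)$. The first application of Lemma 2.3 runs as follows.

| $j$ | $\varphi_j$ | component of $(-\bar w,\nu)$ | $\gamma_j$ | $m_j$ | $\psi_j$ |
|---|---|---|---|---|---|
| 1 | $x$ | $0$ | $1$ | $1$ | $1$ |
| 2 | $x(x-1)$ | $x-1$ | $x-1$ | $x(x-1)$ | $x(x-1)$ |
| 3 | $x^2(x-1)^2$ | $x(x-1)$ | $x(x-1)$ | $x^2(x-1)$ | $x^2(x-1)$ |

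The second application leaves the single invariant factor $x^2(x-1)$. The pivot has thus merged two blocks into one. The only nonzero reduced cost is now $2\alpha-1$, so the new policy is optimal on $[1/2,1)$.

### 3.6. Comparison with Earlier Methods

A. The table gives the work per interval when one pivot suffices. The first two rows are taken from the analysis in [8], with $b$ bisection steps. The next two show what standard fast algorithms achieve when combined with Sect. 3.3.

| Method | Operations per interval |
|---|---|
| Hordijk, Dekker and Kallenberg [8] | $O(AN^3+AN^2b)$ |
| Smallwood [18], on a closed part of $[0,1)$ | $O(N^3+AN^2b)$ |
| Full tableau with fast polynomial arithmetic | $O^*(AN^2)$ |
| New Frobenius form for every policy | $O^*(AN^{\omega-1})$ |
| Sect. 3.4 | $O^*(AN)$ |

Our pivots use no fast matrix multiplication. With ordinary multiplication, only the initialization becomes slower, at $\tilde O(AN^2)$ operations.

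B. The idea of maintaining a Frobenius form under changes of rank one is due to Frandsen and Sankowski [6]. Their randomized method takes $\tilde O(kN^2)$ operations when there are $k$ invariant factors, and it keeps the transformation implicitly. Karczmarz and Sankowski [11] update the transformation explicitly in $\tilde O(N^2)$ operations, by a randomized method over finite fields, provided that $k=1$ before and after the change. Van den Brand, Karczmarz and Patel [2] treat changes of higher rank and of single entries, again for generic matrices.

The assumption $k=1$ is not available here. It fails for every policy with two closed classes. In a replacement model, a policy that replaces in $t$ states typically has $t$ equal rows, and then $k\ge t-1$. We also need to transform $A$ rows at a cost of $\tilde O(N)$ each. Theorem 2.4 meets both requirements.

The interlacing of invariant factors under a change of rank one, which is visible in Lemma 2.3, is classical (Thompson [21]). It was used algorithmically by Villard [22].

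C. Theorem 1.1 concerns the cost of each interval and gives no new bound on $M$. The order $AN$ matches the size of the objective row, but we do not prove that every method which merely lists the policies needs this much per interval. Apart from the remark in Sect. 3.2, the bounds count arithmetic operations and not bit operations.

## 4. Blackwell Optimal Policies

If only a Blackwell optimal policy is wanted, no zeroes have to be located. Put $x=1+\rho$, where $\rho>0$ is the interest rate. Then $\chi(1+\rho)>0$, and $\chi(1+\rho)c_{ia}$ is a polynomial in $\rho$. As in [8, 10], call this polynomial *negative* if its nonzero coefficient of lowest order is negative. The procedure of [8, Sect. 4] becomes the following.

1. Set up a compact tableau for an arbitrary policy.
2. Compute the polynomials $\chi(1+\rho)c_{ia}$. If none is negative, stop.
3. Pivot on any pair whose polynomial is negative, and return to 2.

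**Theorem 4.1.** *For arbitrary real data this procedure ends with a Blackwell optimal policy. If it makes $K$ pivots, it uses $\tilde O(AN^{\omega-1}+KAN)$ operations.*

*Proof.* By Lemma 3.1.1(ii), each pivot improves the policy for all sufficiently small $\rho>0$, so no policy recurs. At termination all reduced costs are nonnegative for small $\rho>0$, and Lemma 3.1.1(i) gives Blackwell optimality. A pass consists of the computations in Lemma 3.2.1(ii) and (iii) and of $A$ substitutions $x=1+\rho$. Each substitution costs $\tilde O(N)$. □

*Remarks.* i) The corresponding cost in [8] is $O(AN^3)$ per pivot. The bound in Theorem 4.1 depends on neither $\delta$ nor $L$.

ii) The theorem does not limit the number of pivots. Iteration bounds for policy improvement over the rational functions are given by Mukherjee and Kalyanakrishnan [14]. O'Sullivan and Veinott [15] give a polynomial-time method based on a sequence of subproblems.

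iii) Lamond [12], Huang [9], and Filar, Altman and Avrachenkov [5] economize in asymptotic linear programming by working with Laurent expansions at one value of the parameter. The compact tableau supplies the complete rational functions. In particular, $O^*(AN)$ further operations give $\alpha_{M-1}$, the left end point of the last interval. By Sect. 3.3, it is found as the supremum of the $\alpha\in(0,1)$ at which some numerator of the final policy is negative, with $\sup\emptyset=0$.
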